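\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks[4]

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\Capa}{Cap}
\newcommand*{\DBern}{D^{\mathrm{Bernoul}}}
\newcommand*{\Diid}{D^{\mathrm{iid}}}
\newcommand*{\Piid}{\mathbb{P}^{\mathrm{iid}}}
\newcommand*{\KP}{\mathit{KP}}
\newcommand*{\CC}{\mathbb{C}}
\newcommand*{\NNN}{\mathcal{N}}

\title{On the Bernoulliness of noisy collectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  A finite exchangeable sequence need not look IID:
  the two randomness deficiencies can differ by $\frac12\log n$ for $n$ binary observations,
  and by a multiple of $n$ in general.
  This note determines, for arbitrary observation spaces, which memoryless noise removes the gap.
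  The gap is bounded in $n$ if and only if the noise channel
  has Dobrushin coefficient below 1 and finite $\chi^2$-capacity.
  A weaker spectral condition is necessary and sufficient for events that are rare under all IID measures
  to remain rare, uniformly in $n$, for noisy exchangeable data.
  We find the limit of the gap for channels of finite $\chi^2$-diameter,
  and its value to within $O(1)$ for every channel with finitely many inputs.
  The upper bounds come from a de Finetti-type inequality that holds for every $n$ and does not assume extendibility.
  It also bounds the permanent of a doubly stochastic matrix in terms of its singular values.
\end{abstract}

Vovk \cite{Vovk:1986} found what separates a Bernoulli sequence (a typical outcome of $n$ binary IID trials)
from a collective in the sense of Kolmogorov \cite{Kolmogorov:1968} (a typical arrangement of a given number of 1s).
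In a Bernoulli sequence the number of 1s must itself be random in an interval about as long as its standard deviation.
This requirement is worth up to $\frac12\log n$ bits.
But it concerns only the last digits of a count, which a small proportion of recording errors would scramble.
Can the difference between the two notions be seen by an observer who does not see the data exactly?
We answer this question for arbitrary observation spaces, where the difference can be linear in $n$,
and for any errors that act on the observations independently and by the same rule.

\paragraph{1.}
Let $X$ and $Y$ be measurable spaces.
A \emph{channel} $W$ is a Markov kernel from $X$ to $Y$:
when the true value is $a\in X$, the recorded value has distribution $W_a$.
For $x\in X^n$ put
\[
  P_x=\frac1{n!}\sum_{\pi}W_{x_{\pi(1)}}\times\dots\times W_{x_{\pi(n)}},
\]
the sum being over all permutations.
A typical outcome of $P_x$ is a \emph{noisy collective}.
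Any exchangeable random sequence of length $n$, once passed through $W$,
is distributed as a mixture of the measures $P_x$.

As in \cite{Vovk:2019}, we first work without computability.
An \emph{IID test} is a measurable $f:Y^n\to[0,\infty]$ with $\int f\,dQ^n\le1$
for all probability measures $Q$ on $Y$.
The \emph{gap} of $W$ is
\[
  G_n(W)=\log\,\sup_{x\in X^n}\,\sup_f\int f\,dP_x,
\]
where $f$ ranges over the IID tests and $\log$ is the binary logarithm.
With the notation $\Piid(A)=\sup_QQ^n(A)$, every event $A$ satisfies
$P_x(A)\le2^{G_n(W)}\Piid(A)$.
Thus a statistical test or a prediction region that errs with probability at most $\epsilon$ under all IID measures
errs with probability at most $2^{G_n(W)}\epsilon$ on noisy exchangeable data.
Without noise the gap is $\frac12\log n+O(1)$ for two letters \cite{Vovk:1986}
and $\log(n^n/n!)$ for infinitely many (cf.\ \cite{Vovk:2025}).

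The gap also has a meaning for individual sequences.
Let $W$ range over the channels with finite alphabets and rational probabilities.
Among the lower semicomputable functions of $(W,y)$ that are IID tests for each $W$ and $n$,
one is largest to within a constant factor (see \cite{Bienvenu/etal:2011}).
Denote its logarithm by $\Diid(y)$.
Define $D^W(y)$ in the same way, with the measures $P_x$ in place of the $Q^n$.

\begin{lemma}\label{lem:alg}
  For such channels,
  $\max_{y\in Y^n}\bigl(\Diid(y)-D^W(y)\bigr)=G_n(W)+O(1)$,
  uniformly in $W$ and $n$.
\end{lemma}

\paragraph{2.}
From now on $W$ is arbitrary, and $\mu$ always denotes a probability measure on $X$
given by finitely many points $a$ with weights $\mu_a>0$.
Put $R=\sum_a\mu_aW_a$ and $v_a=dW_a/dR$, and define an operator on $L_2(R)$ by
\[
  Tg=\sum_a\mu_a\langle g,v_a\rangle v_a.
\]
It fixes the constants, and $0\le T\le I$ by Jensen's inequality.
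Its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ on the orthogonal complement of the constants,
continued by zeros, form the \emph{spectrum of $W$ at $\mu$}.
They are the squared canonical correlations between the true and the recorded value.
Their sum is
\[
  \tau=\sum_r\lambda_r=\sum_a\mu_a\,\chi^2(W_a\|R),
\]
where $\chi^2(P\|Q)=\int(dP/dQ-1)^2\,dQ$ (or $\infty$ if the density does not exist).
If $\mu$ has $m$ points, at most $m-1$ of the $\lambda_r$ are non-zero.

\begin{theorem}\label{thm:main}
  There is an absolute constant $\kappa$ with the following property.
  Let $W$ be any channel, let $x\in X^n$, let $(\lambda_r)$ be the spectrum of $W$ at the empirical measure of $x$,
  and put $\beta=(1+\tau)/n$.
  Then some finite mixture $M$ of IID probability measures on $Y^n$ satisfies
  \begin{equation}\label{eq:main}
    P_x\le2^{\kappa\tau}\prod_r\bigl(1-(1-\beta)\lambda_r\bigr)^{-1/2}\,M.
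  \end{equation}
\end{theorem}

For $m$ equally frequent letters without noise, the factor in \eqref{eq:main} is $2^{O(m)}(n/m)^{(m-1)/2}$.
By Stirling's formula this is correct to within $2^{O(m)}$ for all $m\le n$,
so \eqref{eq:main} covers both the logarithmic and the linear gap.
When $\lambda_1<1$, replacing $\beta$ by 0 gives a factor that depends only on the spectrum.

Here is the binary case in the notation of \cite{Vovk:1986}:
$\DBern$ is the Bernoulliness deficiency, $\KP$ is prefix complexity,
and $B_{n,\delta}$ is the Bernoulli measure.

\begin{corollary}\label{cor:binary}
  Let $\delta\in(0,1/2]$ be rational, let $x,z\in\{0,1\}^n$, and let $x$ contain $k$ 1s.
  Put
  \[
    d=\Bigl\lceil\log\binom nk-\KP(x\mid n,k,\delta)\Bigr\rceil,
    \qquad
    d'=-\log B_{n,\delta}\{z\}-\KP(z\mid x,\delta,d).
  \]
  Then the sum of $x$ and $z$ modulo 2 satisfies
  \[
    \DBern(x\oplus z)\le d+d'+\tfrac12\log\min(n,1/\delta)+O(1).
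  \]
\end{corollary}

So a collective with a fixed proportion of random errors is a Bernoulli sequence.
The next corollary is a reverse form of the van der Waerden inequality $\per S\ge n!/n^n$.

\begin{corollary}\label{cor:per}
  If a doubly stochastic $n\times n$ matrix $S$ has singular values $1>s_1\ge\dots\ge s_{n-1}$, then
  \[
    \per S\le\frac{n!}{n^n}\,2^{\kappa\sum_rs_r^2}\prod_r(1-s_r^2)^{-1/2}.
  \]
\end{corollary}

\paragraph{3.}
We can now classify channels.
The \emph{Dobrushin coefficient} of $W$ is $\eta(W)=\sup_{a,b,E}|W_a(E)-W_b(E)|$,
its \emph{$\chi^2$-capacity} is $\Capa(W)=\sup_\mu\tau$,
and its \emph{$\chi^2$-diameter} is $\sup_{a,b}\chi^2(W_a\|W_b)$.
For $j=1,2$ put
\[
  \Gamma_j(W)=\sup_\mu\frac12\sum_r\log\frac1{1-\lambda_r^j}\in[0,\infty].
\]

\begin{lemma}\label{lem:finite}
  $\Gamma_j(W)<\infty$ if and only if $\eta(W)<1$ and $\sup_\mu\sum_r\lambda_r^j<\infty$.
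\end{lemma}

\begin{theorem}\label{thm:gap}
  For every channel $W$ (omitted from the notation),
  \begin{equation}\label{eq:gap}
    \Gamma_1\le\liminf_{n\to\infty}G_n\le\sup_nG_n\le\Gamma_1+\kappa\Capa\le(1+2\kappa)\Gamma_1.
  \end{equation}
  In particular, the gap is bounded if and only if $\eta<1$ and $\Capa<\infty$.
  If the $\chi^2$-diameter of $W$ is finite, then $\lim_nG_n=\Gamma_1<\infty$.
\end{theorem}

If each bit is flipped with probability $\delta\in(0,1)$, the limit is $-\frac12\log(4\delta(1-\delta))$,
which is about $2.33$ bits for $\delta=0.01$.
Next let $X$ be an infinite subset of $\mathbb{R}^k$ of diameter at most 1, observed with noise $\NNN(0,\sigma^2I)$.
The $\chi^2$-diameter is at most $e^{1/\sigma^2}-1$.
The gap, which is linear in $n$ when $\sigma=0$,
is therefore bounded for each $\sigma>0$, uniformly in $n$ and $k$.

The formula for the limit needs some assumption beyond $\Gamma_1<\infty$.
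Suppose 0 is always recorded as 0, and 1 is recorded as 1 with probability $2/3$ and as 0 otherwise.
Then $2^{\Gamma_1}=\sqrt3$.
But an input with a single 1 and the event ``exactly one 1 is recorded''
give $\liminf_n2^{G_n}\ge2e/3>\sqrt3$.

One may ask for less than a bounded gap,
namely that whatever is practically impossible for IID data be practically impossible for noisy collectives.
This is decided by $\Gamma_2$.

\begin{theorem}\label{thm:dichotomy}
  If $\Gamma_2(W)<\infty$, then, for all $n$, all $x\in X^n$, and all events $A\subseteq Y^n$,
  \[
    P_x(A)\le2^{(\kappa+1/2)\Gamma_2(W)}\sqrt{\Piid(A)}.
  \]
  If $\Gamma_2(W)=\infty$, then for each $\epsilon>0$ and all sufficiently large $n$
  there are $x\in X^n$ and an event $A\subseteq Y^n$ with $P_x(A)>1-\epsilon$ and $\Piid(A)<\epsilon$.
\end{theorem}

The two criteria are different.
Let the letter $a\in\{1,2,\dots\}$ be recorded with probability $s_a\le1/2$ and erased otherwise, so that $\eta\le1/2$.
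The matrix $(\sqrt{\mu_a\mu_b}\langle v_a,v_b\rangle)$ has the same non-zero eigenvalues as $T$.
It is the diagonal matrix of the $s_a$ plus a positive semidefinite matrix of rank one and norm at most 1.
Hence $\Gamma_j<\infty$ exactly when $\sum_as_a^j<\infty$.

For finitely many inputs we can also say how much of Vovk's $\frac12\log n$ survives.

\begin{theorem}\label{thm:finite}
  Let $X$ be finite, and let $\alpha$ be the largest number of inputs whose distributions $W_a$ are pairwise singular.
  Then
  \[
    G_n(W)=\frac{\alpha-1}2\log n+O(1),
  \]
  where the bound on $O(1)$ depends on $W$.
\end{theorem}

With finitely many inputs, then, the gap is bounded
exactly when no two inputs can be told apart with certainty.

\appendix
\section{Historical background}

By de Finetti's theorem, an infinite exchangeable sequence in a standard Borel space is a mixture of IID sequences.
The finite versions due to Diaconis and Freedman \cite{Diaconis/Freedman:1980}
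approximate a short initial part of a longer exchangeable sequence.
Statements about the whole sequence take the form of domination by a multiple of an IID mixture.
In information theory these are called de Finetti reductions,
and for a fixed alphabet the multiple is polynomial in $n$ \cite{Christandl/etal:2009}.

Kolmogorov \cite{Kolmogorov:1968} and Martin-L\"of \cite{Martin-Lof:1966}
defined the randomness of a finite binary sequence by conditioning on its number of 1s.
Vovk \cite{Vovk:1986} recognized this as exchangeability and computed the missing term to within $O(1)$.
He later restated these results without algorithms \cite{Vovk:2019}
and discussed what the much larger gap for general observation spaces means for conformal prediction \cite{Vovk:2025}.

The measures $P_x$ have been studied for other purposes, by comparing them with the single IID measure $R^n$.
Tang and Polyanskiy \cite{Tang/Polyanskiy:2023} bounded the Kullback--Leibler divergence uniformly in $n$
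for finite alphabets and positive transition probabilities.
The closest work is that of Han and Niles-Weed \cite{Han/Niles-Weed:2024},
to whom the idea of a noisy de Finetti theorem for general alphabets is due.
They introduced the spectrum $(\lambda_r)$ and the $\chi^2$-capacity into this problem,
expressed $1+\chi^2(P_x\|R^n)$ as a permanent,
and bounded it by $\prod_r(1-\lambda_r)^{-1}$ using complex Gaussian variables.
Liang and Han \cite{Liang/Han:2025} continued this work by relating the spectrum to the geometry of the channel.

The product in Corollary~\ref{cor:per} appears in McCullagh's asymptotic approximation
to the permanent of a large doubly stochastic matrix whose entries are of moderate size \cite{McCullagh:2014}.

\section{This note}

The bound of \cite{Han/Niles-Weed:2024} gives $P_x(A)=O(\sqrt{\Piid(A)})$ when $\Gamma_1<\infty$.
Theorem~\ref{thm:gap} removes the square root under the same assumption,
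which is what the additive accuracy $O(1)$ of \cite{Vovk:1986} requires,
and it shows that the assumption is then necessary.
Theorem~\ref{thm:dichotomy} gives the exact condition for the bound with the square root.
Its proof bounds $\chi^2(P_x\|R^n)$ in terms of the $\lambda_r^2$ rather than the $\lambda_r$;
see \eqref{eq:chi}.

The mixture in Theorem~\ref{thm:main} cannot be replaced by $R^n$.
If $x$ has $n/2$ entries $1$ and $n/2$ entries $-1$ and the noise is Gaussian,
then $dP_x/dR^n$ approaches $2^n/\binom n{n/2}$ as half of the recorded values tend to $\infty$ and half to $-\infty$.

The proof writes the density of $P_x$ as a combination of tensor powers of complex functions and takes absolute values.
The connection between finite exchangeability and tensor norms is known \cite{Janson:2018},
and the weights in Lemma~\ref{lem:integral} are familiar from work on the Brascamp--Lieb inequality \cite{Barthe:1998}.
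The new step is the dimension-free estimate in Theorem~\ref{thm:core}.
The value of $\kappa$ that it yields is large, and we have not tried to optimize it.

\section{Proofs}

The letter $C$ denotes absolute constants, not always the same.
Inner products are linear in the first argument, and $vv^*$ is the operator $g\mapsto\langle g,v\rangle v$.

\subsection*{Proof of Theorem~\ref{thm:main}}

Let $H$ be a finite-dimensional complex Hilbert space.
We write $v_1\cdots v_n$ for the symmetric tensor $\frac1{n!}\sum_\pi v_{\pi(1)}\otimes\dots\otimes v_{\pi(n)}$.
Symmetric tensors can be identified with homogeneous polynomials in a linear functional $\omega$ on $H$,
the tensor $v_1\cdots v_n$ corresponding to $\omega(v_1)\cdots\omega(v_n)$.
For a symmetric tensor $\Phi$ of order $n$ put
\[
  N(\Phi)=\min\Bigl\{\sum_k|t_k|:\Phi=\sum_kt_k\xi_k^n,\ t_k\in\CC,\ \|\xi_k\|=1\Bigr\},
\]
the sums being finite.
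The set $\{\xi^n:\|\xi\|=1\}$ is compact, spans the symmetric tensors,
and is invariant under multiplication by scalars of modulus 1.
So the minimum is attained, and $N$ is the norm whose unit ball is the convex hull of this set.

\begin{theorem}\label{thm:core}
  Let $v_0\in H$ be a unit vector, and let $h_1,\dots,h_n$ be orthogonal to $v_0$ with $\sum_ih_i=0$.
  Suppose that the eigenvalues $\lambda_r$ of $\frac1n\sum_ih_ih_i^*$ are at most 1.
  Put $\tau=\sum_r\lambda_r$, $\beta=(1+\tau)/n$, and $\Phi=(v_0+h_1)\cdots(v_0+h_n)$.
  Then, for an absolute constant $\kappa$,
  \[
    N(\Phi)\le2^{\kappa\tau}\prod_r\bigl(1-(1-\beta)\lambda_r\bigr)^{-1/2}.
  \]
\end{theorem}

To deduce Theorem~\ref{thm:main}, let $H$ be the complex span of the functions $v_i=dW_{x_i}/dR$ in $L_2(R)$,
let $v_0$ be the constant 1, and let $h_i=v_i-v_0$.
Then $\Phi$ is the density of $P_x$ with respect to $R^n$.
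Take an optimal representation $\Phi=\sum_kt_k\xi_k^n$,
and let $Q_k$ be the probability measure proportional to $|\xi_k|\,dR$.
Since $\int|\xi_k|\,dR\le\|\xi_k\|=1$, we have $|\xi_k|\,dR\le dQ_k$.
Hence
\begin{equation}\label{eq:domination}
  P_x\le\sum_k|t_k|\,Q_k^n=N(\Phi)\,M
\end{equation}
for a finite mixture $M$ of IID measures, and \eqref{eq:main} follows.

We prepare the proof of Theorem~\ref{thm:core} with two lemmas.
The first will handle the small eigenvalues and the second the large ones.

\begin{lemma}\label{lem:circle}
  There are compactly supported complex measures $\nu_c$ on $\CC$, depending measurably on $c\in\CC$,
  such that for all $t\in\CC$
  \begin{align}
    \int e^{\zeta t}\,\nu_c(d\zeta)&=(c+t)\exp\Bigl(-\bar ct+\frac{1-|c|^2}2\Bigr),\label{eq:nu1}\\
    \int|e^{\zeta t}|\,|\nu_c|(d\zeta)&\le\exp\Bigl(60|t|^2-\frac{(|c|-1)^2}4\Bigr).\label{eq:nu2}
  \end{align}
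\end{lemma}

\begin{proof}
  Denote the right-hand side of \eqref{eq:nu1} by $\phi_c(t)$.
  For $|u|=1$ we have $\phi_{uc}(t)=u\phi_c(\bar ut)$, so it is enough to treat real $c\ge0$.
  Let $\nu_c$ be the image of
  \[
    e^{(1-c^2)/2}\Bigl(c+\frac{\cos\theta}4\Bigr)\frac{d\theta}{2\pi},\qquad0\le\theta<2\pi,
  \]
  under $\theta\mapsto\zeta=-c+8e^{i\theta}$.
  Expanding $\exp(8e^{i\theta}t)$ in powers of $t$ gives \eqref{eq:nu1}.

  Let $c\ge1/4$.
  Then $\nu_c$ is positive, and its mass is $ce^{(1-c^2)/2}\le e^{-(c-1)^2/2}$ because $\ln c\le c-1$.
  After normalization its mean is $1/c-c$, which is at most $5|c-1|$ in absolute value.
  The variable $\operatorname{Re}(\zeta t)$ ranges over an interval of length $16|t|$.
  By Hoeffding's lemma \cite{Hoeffding:1963}, the integral in \eqref{eq:nu2} is at most
  \[
    \exp\bigl(-\tfrac12(c-1)^2+5|c-1||t|+32|t|^2\bigr).
  \]
  It remains to use $5|c-1||t|\le\frac14(c-1)^2+25|t|^2$.

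  Let $c<1/4$.
  The mean of $|c+\frac14\cos\theta|$ is an even convex function of $c$, equal to $1/4$ at $c=1/4$.
  So the mass of $|\nu_c|$ is at most $e^{1/2}/4<e^{-3/4}$.
  Also $|\zeta t|\le9|t|\le\frac12+41|t|^2$.
  The integral is therefore at most $\exp(41|t|^2-\frac14)$, which implies \eqref{eq:nu2}.
\end{proof}

\begin{lemma}\label{lem:integral}
  Let $a_1,\dots,a_n\in\CC^d$ satisfy $\sum_ia_ia_i^*=I$, and let $L$ be a positive definite Hermitian matrix.
  Then, with $dw$ denoting Lebesgue measure,
  \[
    \int_{\CC^d}\exp\Bigl(-\frac{\langle Lw,w\rangle}{16}-\frac18\sum_i(|\langle w,a_i\rangle|-1)^2\Bigr)dw
    \le C^d(\det L)^{-1/2}.
  \]
\end{lemma}

\begin{proof}
  A circle meets a disc of radius $\rho$ in an arc of length at most $2\pi\rho$.
  So for $m>0$ and $b\in\CC$ the integral of $e^{-m|c-b|^2/16}$ along any circle is at most $Cm^{-1/2}$.
  Polar coordinates now give, for $q>0$,
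  \begin{equation}\label{eq:annulus}
    \int_\CC\exp\Bigl(-\frac{m|c-b|^2}{16}-\frac{(|c|-1)^2}{8q}\Bigr)dc\le C\sqrt{q/m}.
  \end{equation}

  For a $d$-element set $S\subseteq\{1,\dots,n\}$ let $p_S=|\det(a_i)_{i\in S}|^2$,
  and let $q_i=\|a_i\|^2$, so that $\sum_iq_i=d$.
  The Cauchy--Binet formula gives $\sum_Sp_S=1$ and $\sum_{S\not\ni i}p_S=\det(I-a_ia_i^*)=1-q_i$.
  Hence $\sum_{S\ni i}p_S=q_i$.
  Below $S$ ranges over the sets with $p_S>0$.
  Dropping the terms with $q_i=0$ and applying H\"older's inequality,
  we bound our integral by $\prod_SJ_S^{p_S}$, where
  \[
    J_S=\int\exp\Bigl(-\frac{\langle Lw,w\rangle}{16}-\sum_{i\in S}\frac{(|\langle w,a_i\rangle|-1)^2}{8q_i}\Bigr)dw.
  \]

  In $J_S$ take the numbers $\langle w,a_i\rangle$, $i\in S$, as new coordinates $c_1,\dots,c_d$.
  Then $dw=dc/p_S$, and $\langle Lw,w\rangle$ becomes a Hermitian form with determinant $\det L/p_S$.
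  Completing squares, write it as $\sum_km_k|c_k-b_k|^2$,
  where $b_k$ is linear in $c_1,\dots,c_{k-1}$ and $\prod_km_k=\det L/p_S$.
  Integrating over $c_d,\dots,c_1$ in turn by \eqref{eq:annulus}, we get
  \[
    J_S\le C^d(\det L)^{-1/2}\Bigl(p_S^{-1}\prod_{i\in S}q_i\Bigr)^{1/2}.
  \]
  Finally, by the inequality between the geometric and arithmetic means,
  \[
    \prod_S\Bigl(p_S^{-1}\prod_{i\in S}q_i\Bigr)^{p_S}\le\sum_S\prod_{i\in S}q_i\le\frac{d^d}{d!}\le e^d.
    \qedhere
  \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
  Put $v_i=v_0+h_i$ and
  \[
    T=\frac1n\sum_{i=1}^nv_iv_i^*=v_0v_0^*+\frac1n\sum_{i=1}^nh_ih_i^*.
  \]
  The non-zero eigenvalues of $T$ are 1 and the non-zero $\lambda_r$.
  There are at most $n$ of them, so $1/n\le\beta\le1$.
  Let $H_1$ be spanned by the eigenvectors with eigenvalues above $1/240$,
  and let $H_2$ be its orthogonal complement.
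  The dimension $d$ of $H_1$ is at most $240(1+\tau)$.
  Write $v_i/\sqrt n=u_i+b_i$ with $u_i\in H_1$ and $b_i\in H_2$.

  \emph{Step 1: an integral representation.}
  For $z\in H_1$ put $c_i=\langle u_i,z\rangle$.
  Then
  \begin{equation}\label{eq:orthogonal}
    \sum_i|c_i|^2=\langle Tz,z\rangle,
    \qquad
    \sum_i\bar c_ib_i=0,
  \end{equation}
  the second sum being the projection of $Tz\in H_1$ onto $H_2$.
  Every polynomial $p$ on $\CC^d$ satisfies
  $\pi^{-d}\int e^{-\|z\|^2+\sum_ky_kz_k}p(\bar z)\,dz=p(y)$, as one checks on monomials.
  So for every linear functional $\omega$ on $H$,
  \[
    n^{-n/2}\prod_i\omega(v_i)=\pi^{-d}\int_{H_1}e^{-\|z\|^2+\omega(z)}\prod_i\bigl(c_i+\omega(b_i)\bigr)\,dz.
  \]
  Apply \eqref{eq:nu1} with $t=\omega(b_i)$ to each factor.
  By \eqref{eq:orthogonal}, the factors $e^{\bar c_i\omega(b_i)}$ multiply to 1, and we obtain
  \begin{equation}\label{eq:representation}
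    n^{-n/2}\prod_i\omega(v_i)=\int e^{\omega(\xi)}\,d\Lambda,
    \qquad
    \xi=z+\sum_i\zeta_ib_i,
  \end{equation}
  where $\Lambda$ is the complex measure
  \[
    \pi^{-d}\exp\Bigl(-\|z\|^2+\frac{\langle Tz,z\rangle-n}2\Bigr)\,dz\,\prod_i\nu_{c_i}(d\zeta_i).
  \]
  Step~2 will show that $\int e^{\|\xi\|^2/2}\,d|\Lambda|<\infty$.
  We may therefore expand the exponential in \eqref{eq:representation} and compare the terms of degree $n$ in $\omega$.
  This gives $\Phi=\frac{n^{n/2}}{n!}\int\xi^n\,d\Lambda$.
  As $\|\xi\|^n\le(n/e)^{n/2}e^{\|\xi\|^2/2}$ and $n!\ge\sqrt n\,(n/e)^n$,
  \begin{equation}\label{eq:norm}
    N(\Phi)\le n^{-1/2}e^{n/2}\int e^{\|\xi\|^2/2}\,d|\Lambda|.
  \end{equation}

  \emph{Step 2: estimating the integral.}
  We have $\|\xi\|^2=\|z\|^2+\|\sum_i\zeta_ib_i\|^2$.
  Let $g$ be a standard Gaussian vector in $H_2$, regarded as a real Euclidean space,
  so that $e^{\|b\|^2/2}=E|e^{\langle b,g\rangle}|$ for $b\in H_2$.
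  Using \eqref{eq:nu2} with $t=\langle b_i,g\rangle$, we find
  \[
    \int e^{\|\sum_i\zeta_ib_i\|^2/2}\prod_i|\nu_{c_i}|(d\zeta_i)
    \le e^{-\frac14\sum_i(|c_i|-1)^2}\,Ee^{60\langle Tg,g\rangle}.
  \]
  The last expectation is $\prod_{\lambda_r\le1/240}(1-120\lambda_r)^{-1}\le e^{240\tau}$.
  So the right-hand side of \eqref{eq:norm} is at most $n^{-1/2}e^{240\tau}J$, where
  \[
    J=\int_{H_1}\exp\Bigl(-\frac{\langle(I-T)z,z\rangle}2-\frac14\sum_i(|c_i|-1)^2\Bigr)dz.
  \]

  For the rest of this step restrict $T$ to $H_1$, and let $L=I-T+\beta T$.
  From \eqref{eq:orthogonal} and $|c|^2\le2(|c|-1)^2+2$ we get
  \[
    \frac{\langle Lz,z\rangle}{16}\le\frac{\langle(I-T)z,z\rangle}2+\frac18\sum_i(|c_i|-1)^2+\frac{\beta n}8.
  \]
  Substitute $w=T^{1/2}z$ and $a_i=T^{-1/2}u_i$.
  Then $\sum_ia_ia_i^*=I$ and $|c_i|=|\langle w,a_i\rangle|$.
  Moreover, $dz\le240^d\,dw$, and $\langle Lz,z\rangle\ge\langle Lw,w\rangle$ because $T\le I$ commutes with $L$.
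  Lemma~\ref{lem:integral} yields $J\le e^{\beta n/8}C^d(\det L)^{-1/2}$.
  The eigenvector $v_0$ contributes the factor $\beta\ge1/n$ to $\det L$, and this is compensated by $n^{-1/2}$.
  Since $\beta n=1+\tau$ and $d\le240(1+\tau)$, we conclude that
  \begin{equation}\label{eq:weak}
    N(\Phi)\le2^{C(1+\tau)}\prod_r\bigl(1-(1-\beta)\lambda_r\bigr)^{-1/2}.
  \end{equation}

  \emph{Step 3: small $\tau$.}
  For $\tau\ge1/2$ the theorem follows from \eqref{eq:weak}, and for $\tau=0$ it is trivial.
  Let $0<\tau<1/2$ and $\Phi(s)=\prod_i(v_0+sh_i)$, $s\in\CC$.
  On the circle $|s|^2=1/(2\tau)$ the eigenvalues corresponding to the vectors $sh_i$ sum to $1/2$,
  so \eqref{eq:weak} gives $N(\Phi(s))\le C$ there.
  Since $\sum_ih_i=0$, the function $(\Phi(s)-v_0^n)/s^2$ is a polynomial in $s$.
  By the maximum principle, its norm at $s=1$ is at most $2\tau(C+1)$.
  Hence $N(\Phi)\le1+2(C+1)\tau\le2^{\kappa\tau}$ for a suitable absolute $\kappa$.
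\end{proof}

\subsection*{Proofs of the corollaries and of Lemmas~\ref{lem:alg} and~\ref{lem:finite}}

\begin{proof}[Proof of Corollary~\ref{cor:binary}]
  Put $m=\min(n,1/\delta)$.
  For the channel that flips a bit with probability $\delta$,
  we have $\tau=\lambda_1=1-\delta(1-\delta)/(R\{0\}R\{1\})\le1-2\delta$.
  So the factor in \eqref{eq:main} is $O(\sqrt m)$.
  The function $f=2^{\DBern}$ is an IID test,
  and it is lower semicomputable by the compactness of $[0,1]$ (see \cite{Bienvenu/etal:2011}).
  By Theorem~\ref{thm:main}, the mean of $t(x)=\sum_zB_{n,\delta}\{z\}f(x\oplus z)$
  over the sequences $x$ with $k$ 1s is $O(\sqrt m)$.
  The coding theorem for $\KP$ gives $t(x)\le K2^d\sqrt m$ for some integer constant $K$.
  Now
  \[
    z\mapsto B_{n,\delta}\{z\}f(x\oplus z)/(K2^d\sqrt m)
  \]
  is lower semicomputable given $(x,\delta,d)$, and its sum is at most 1.
  (For a wrong value of $d$, stop the enumeration before the sum exceeds 1.)
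  By the coding theorem it is $O(2^{-\KP(z\mid x,\delta,d)})$, as required.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:per}]
  Let $W_i$ be the $i$th row of $S$, and let $x=y=(1,\dots,n)$.
  Then $R$ is uniform and $T=S^\top S$, so $\lambda_r=s_r^2$.
  Evaluate \eqref{eq:main} at $\{y\}$,
  using $P_x\{y\}=\per S/n!$ and $Q^n\{y\}\le n^{-n}$ for all $Q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:alg}]
  The IID tests on $Y^n$ are bounded by $n^n$
  and form a compact set described by a first-order formula over the reals.
  So $2^{G_n(W)}$ is computable from $W$ and $n$,
  and we can find $x$ and a rational IID test $f$ with $\int f\,dP_x\ge2^{G_n(W)-1}$.
  The function $2^{\Diid-G_n(W)}$ is lower semicomputable and has mean at most 1 under each $P_x$.
  This gives the inequality ``$\le$''.
  For the $x$ we found, $\int2^{D^W}dP_x\le1$,
  so some $y$ with $P_x\{y\}>0$ has $\log f(y)\ge D^W(y)+G_n(W)-1$.
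  As $\log f\le\Diid+O(1)$, this gives ``$\ge$''.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
  Clearly $\Gamma_j<\infty$ if and only if $\sup_\mu\lambda_1<1$ and $\sup_\mu\sum_r\lambda_r^j<\infty$.
  So it suffices to check the well-known inequalities
  \begin{equation}\label{eq:Dobrushin}
    \eta^2\le\sup_\mu\lambda_1\le\eta.
  \end{equation}
  Define $U:L_2(\mu)\to L_2(R)$ by $Ug=\sum_a\mu_ag(a)v_a$;
  this is the conditional expectation given the recorded value.
  Then $T=UU^*$ has the same non-zero eigenvalues as $U^*U$, and $U^*Ug(a)=\int Ug\,dW_a$.
  For real $g$ the values of $Ug$ lie between $\min g$ and $\max g$.
  So the oscillation of $U^*Ug$ is at most $\eta$ times that of $g$.
  Applied to a non-constant eigenfunction, this gives $\lambda_1\le\eta$.
  If $\mu$ is uniform on $\{a,b\}$, then
  $\sqrt{\lambda_1}=\|v_a-1\|\ge\int|v_a-1|\,dR=\sup_E|W_a(E)-W_b(E)|$.
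\end{proof}

\subsection*{Proof of Theorem~\ref{thm:gap}}

The last two inequalities in \eqref{eq:gap} follow from Theorem~\ref{thm:main} and $\lambda\le\log\frac1{1-\lambda}$.
For the first one we pass to a Gaussian limit.

\begin{lemma}\label{lem:Gauss}
  Let $(\lambda_r)$ be the spectrum of $W$ at $\mu$, with $\lambda_1>0$.
  There are finite sequences $\lambda'_1,\dots,\lambda'_k\in[0,1]$, arbitrarily close to $(\lambda_r)$ in $\ell_1$,
  with the following property.
  Put $N_0=\NNN(0,I_k)$ and $N_1=\NNN(0,\operatorname{diag}(1-\lambda'_r))$.
  For every compact convex set $K=-K\subseteq\mathbb{R}^k$
  there are $x^{(n)}\in X^n$ and events $A_n\subseteq Y^n$ with
  \[
    \liminf_nP_{x^{(n)}}(A_n)\ge N_1(\operatorname{int}K),
    \qquad
    \limsup_n\Piid(A_n)\le N_0(K).
  \]
\end{lemma}

\begin{proof}
  Partition $Y$ into $k+1$ cells of positive $R$-measure.
  Let $\Pi$ be the orthogonal projection of $L_2(R)$ onto the functions of mean zero that are constant on the cells.
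  Let $\psi=(\psi_1,\dots,\psi_k)$ be a real orthonormal eigenbasis of $\Pi T\Pi$ in this space,
  with eigenvalues $\lambda'_1\ge\dots\ge\lambda'_k$.
  A suitable partition makes each of the finitely many functions $\Pi v_a$ as close to $v_a-1$ as we wish,
  and then $(\lambda'_r)$ is close to $(\lambda_r)$ in $\ell_1$.

  Put $Z_n=n^{-1/2}\sum_i\psi(y_i)$ and $A_n=\{Z_n\in K\}$.
  Let $x^{(n)}$ consist of the points $a$ of $\mu$, taken $n\mu_a+O(1)$ times.
  Under $P_{x^{(n)}}$ the vector $Z_n$ is distributed as a normalized sum of independent bounded vectors.
  Its mean tends to 0, and its covariance matrix tends to
  \[
    I-\sum_a\mu_a\Bigl(\int\psi\,dW_a\Bigr)\Bigl(\int\psi\,dW_a\Bigr)^\top=\operatorname{diag}(1-\lambda'_r).
  \]
  The central limit theorem gives the first inequality.

  For the second, take any sequence $Q_n$ and put $\theta_n=\sqrt n\int\psi\,dQ_n$.
  Along a subsequence with $\|\theta_n\|\to\infty$, Chebyshev's inequality gives $Q_n^n(A_n)\to0$.
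  Along a subsequence with $\theta_n\to\theta$, the $Q_n$-probabilities of the cells tend to their $R$-probabilities,
  so $Z_n$ converges in law to $\NNN(\theta,I)$.
  By Anderson's inequality \cite{Anderson:1955}, $\NNN(\theta,I)(K)\le N_0(K)$ for convex symmetric $K$.
\end{proof}

The lemma gives $\liminf_n2^{G_n}\ge N_1(\operatorname{int}K)/N_0(K)$ for every ball $K$ centred at 0.
As the ball shrinks, the ratio tends to $\prod_r(1-\lambda'_r)^{-1/2}\in[1,\infty]$.
Letting $(\lambda'_r)\to(\lambda_r)$ and taking the supremum over $\mu$, we get $\liminf_nG_n\ge\Gamma_1$.
(Measures $\mu$ with $\lambda_1=0$ are covered by $G_n\ge0$.)
Together with Lemma~\ref{lem:finite}, this proves \eqref{eq:gap} and the criterion for boundedness.

Now suppose that the $\chi^2$-diameter $\Delta$ is finite.
If $W_a(E)-W_b(E)=t>0$, the Cauchy--Schwarz inequality gives $t^2\le\Delta W_b(E)\le\Delta(1-t)$.
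Hence $\eta<1$.
Since $\chi^2$ is convex in its second argument, $\chi^2(W_a\|R)\le\Delta$ for every $\mu$.
So $\Capa\le\Delta$ and $\Gamma_1<\infty$.

Take $x\in X^n$ and define $v_0$, $h_i$, and $\Phi$ as in the proof of Theorem~\ref{thm:main};
thus $\|h_i\|^2\le\Delta$.
By \eqref{eq:domination} and duality, it suffices to prove that $|F(\Phi)|\le2^{\Gamma_1}+o(1)$
for every linear functional $F$ with $|F(\xi^n)|\le\|\xi\|^n$ for all $\xi$.
All estimates below are uniform in $x$ and $F$.
Let $g=n^{-1/2}\sum_j\gamma_jh_j$, where the $\gamma_j$ are independent standard real Gaussian variables.
Consider the polynomials
\begin{align*}
  a(s)&=F\Bigl(\prod_j(v_0+sh_j)\Bigr)=\sum_\ell a_\ell s^\ell,\\
  b(s)&=E\,F\bigl((v_0+isg/\sqrt n)^n\bigr)=\sum_\ell b_\ell s^\ell.
\end{align*}
The $h_j$ are real functions orthogonal to $v_0$, so
\[
  |b(s)|\le Ee^{|s|^2\|g\|^2/2}=\prod_r(1-|s|^2\lambda_r)^{-1/2}
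\]
whenever $|s|^2\lambda_1<1$.
In particular, $|b(1)|\le2^{\Gamma_1}$, while $a(1)=F(\Phi)$.

Fix $\rho>1$ with $\rho^2\eta<1$.
By the last display, Theorem~\ref{thm:core}, and \eqref{eq:Dobrushin},
both polynomials are bounded on $|s|=\rho$ by a constant depending only on $W$.
So $|a_\ell|+|b_\ell|=O(\rho^{-\ell})$ uniformly in $n$.
To conclude that $a(1)-b(1)\to0$, it remains to show that $a_\ell-b_\ell\to0$ for each fixed $\ell$.

For a unit vector $h\perp v_0$, the polynomial $F((v_0+sh)^n)$ is bounded by $e^{1/2}$ on $|s|=n^{-1/2}$.
Cauchy's estimate gives $\binom n\ell|F(v_0^{n-\ell}h^\ell)|\le e^{1/2}n^{\ell/2}$.
By polarization, $F(v_0^{n-\ell}h_{j_1}\cdots h_{j_\ell})=O(n^{-\ell/2})$ for all $j_1,\dots,j_\ell$.
Hence the power sums $p_k=\sum_jh_j^k$ satisfy
\begin{equation}\label{eq:powers}
  F(v_0^{n-\ell}p_{k_1}\cdots p_{k_m})=O(n^{m-\ell/2})
  \quad\text{if }k_1+\dots+k_m=\ell.
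\end{equation}

We have $a_\ell=F(v_0^{n-\ell}\sigma_\ell)$,
where $\sigma_\ell$ is the elementary symmetric polynomial of degree $\ell$ in the $h_j$.
As $p_1=0$, Newton's identities read
\[
  \sum_\ell\sigma_\ell s^\ell=\exp\sum_{k\ge2}(-1)^{k-1}p_ks^k/k.
\]
Every monomial of $\sigma_\ell$ containing some $p_k$ with $k\ge3$ has fewer than $\ell/2$ factors.
So \eqref{eq:powers} gives $a_\ell=a'_\ell+O(n^{-1/2})$, where $a'_\ell=0$ for odd $\ell$ and
\[
  a'_\ell=F\bigl(v_0^{n-\ell}(-p_2/2)^{\ell/2}\bigr)/(\ell/2)!=O(1)
\]
for even $\ell$.
On the other hand, $Eg^\ell$ is 0 for odd $\ell$ and $\frac{\ell!}{(\ell/2)!}\bigl(\frac{p_2}{2n}\bigr)^{\ell/2}$ for even $\ell$.
Therefore $b_\ell=\ell!\binom n\ell n^{-\ell}a'_\ell=a'_\ell+O(1/n)$, which completes the proof.

\subsection*{Proof of Theorem~\ref{thm:dichotomy}}

Let $\Gamma_2<\infty$, and keep the notation $v_i=dW_{x_i}/dR$ and $\Phi=dP_x/dR^n$.
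The matrix $S=(\langle v_i,v_j\rangle/n)$ is doubly stochastic and positive semidefinite,
with eigenvalues $1,\lambda_1,\dots,\lambda_{n-1}$.
Expanding the square, as in \cite{Han/Niles-Weed:2024}, and using Corollary~\ref{cor:per}, we get
\begin{equation}\label{eq:chi}
  \int\Phi^2\,dR^n=\frac{n^n}{n!}\per S
  \le2^{\kappa\sum_r\lambda_r^2}\prod_r(1-\lambda_r^2)^{-1/2}
  \le2^{(2\kappa+1)\Gamma_2}.
\end{equation}
The first statement follows from $P_x(A)^2\le R^n(A)\int\Phi^2\,dR^n$.

Let $\Gamma_2=\infty$ and $\epsilon\in(0,1)$.
Choose $\mu$, and then $(\lambda'_r)$ in Lemma~\ref{lem:Gauss},
so that $\prod_r(1-(\lambda'_r)^2)<\epsilon^{16}$.
We need a compact convex symmetric $K$ with $N_0(K)<\epsilon$ and $N_1(\operatorname{int}K)>1-\epsilon$.
If some $\lambda'_r=1$, intersect a large ball with a thin slab $\{|z_r|\le t\}$.
Otherwise $N_0$ and $N_1$ have densities $f_0$ and $f_1$,
and the set $K_0=\{f_1\ge f_0\}$ is closed, convex, and symmetric.
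We have
\[
  N_0(K_0)+N_1(K_0^c)\le\int\sqrt{f_0f_1}
  =\prod_r\Bigl(1+\frac{(\lambda'_r)^2}{4(1-\lambda'_r)}\Bigr)^{-1/4}<\epsilon,
\]
because, for $\lambda\in[0,1)$,
\[
  1+\frac{\lambda^2}{4(1-\lambda)}\ge\Bigl(1+\frac{\lambda^2}{1-\lambda^2}\Bigr)^{1/4}=(1-\lambda^2)^{-1/4}.
\]
The boundary of a convex set has Lebesgue measure zero,
so the intersection of $K_0$ with a large ball is the required $K$.

\subsection*{Proof of Theorem~\ref{thm:finite}}

Choose $\alpha$ inputs with pairwise singular distributions,
and partition $Y$ into $\alpha$ cells, each carrying one of these distributions.
Let $x$ consist of these inputs, each taken $n/\alpha+O(1)$ times.
The event that the cells receive exactly these numbers of observations has $P_x$-probability 1.
Its probability under $Q^n$ is largest when the probabilities of the cells equal the prescribed frequencies,
and is then $O(n^{-(\alpha-1)/2})$ by Stirling's formula.
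This proves the lower bound.

For the upper bound, let $\delta>0$ be the least total mass of $W_a\wedge W_b$
over the pairs $a,b$ for which this mass is positive.
Given $\mu$, go through its points in order of decreasing weight,
and select a point if its distribution is singular to those of all points selected earlier.
At most $\alpha$ points are selected.

Let $g\in L_2(\mu)$ be real, non-zero, and equal to 0 at the selected points.
Choose $a$ with $\mu_ag(a)^2\ge\|g\|^2/|X|$.
As $a$ was not selected, there is a selected $b$ such that $\mu_b\ge\mu_a$ and $W_a\wedge W_b$ has mass at least $\delta$.
With $U$ as in the proof of Lemma~\ref{lem:finite},
\begin{align*}
  \|g\|^2-\|Ug\|^2
  &=\sum_{a'}\mu_{a'}\int(g(a')-Ug)^2\,dW_{a'}\\
  &\ge\mu_a\int\bigl((g(a)-Ug)^2+(Ug)^2\bigr)\,d(W_a\wedge W_b)
  \ge\frac{\delta}{2|X|}\|g\|^2.
\end{align*}
By the minimax principle, at most $\alpha$ eigenvalues of $U^*U$ exceed $1-\delta/(2|X|)$,
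and one of them belongs to the constants.
So at most $\alpha-1$ of the $\lambda_r$ exceed this number,
and each of these contributes at most $\beta^{-1/2}\le\sqrt n$ to the product in \eqref{eq:main}.
The remaining factors and $2^{\kappa\tau}$ together are bounded by a constant depending only on $W$,
since fewer than $|X|$ of the $\lambda_r$ are non-zero.
Hence $G_n(W)\le\frac{\alpha-1}2\log n+O(1)$.

\renewcommand\refname{Additional references}
\end{document}
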